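# A short proof of Libura's formulae for the quality of solutions under perturbed weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider minimizing the total weight over a fixed family of subsets of a finite set, with nonnegative weights and a positive optimal value. Libura (2000) determined the largest relative error of an optimal solution when selected weights undergo bounded percentage or absolute perturbations, small enough to keep positive weights positive. We obtain both of his formulae from a single chain of three inequalities, which one vector of weights turns into equalities. The proof needs no exchange of maxima and no solution of a fractional subproblem. His formulae for the accuracy and stability radii, and his bounds based on $k$-best solutions, then follow in a few lines.

**Keywords:** combinatorial optimization, sensitivity analysis, relative regret, accuracy function, stability function.

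## 1. Introduction

Fix a finite set $E$ and a nonempty family $\mathcal F\subseteq 2^E$ of *feasible solutions*. For $c\in\mathbf R^E$ and $S\subseteq E$ write

$$w(c,S)=\sum_{e\in S}c(e),\qquad m(c)=\min_{F\in\mathcal F}w(c,F).$$

Throughout, $c^o\ge 0$ is an initial vector of weights with $m(c^o)>0$, and $F^o\in\mathcal F$ is optimal for $c^o$. When $m(c)>0$, the *relative error* of $F^o$ at $c$ is

$$\varepsilon(c,F^o)=\frac{w(c,F^o)-m(c)}{m(c)}.$$

We ask how large this error can be on the box

$$B(d)=\{c\in\mathbf R^E:\ |c(e)-c^o(e)|\le d(e)\text{ for all }e\in E\}.$$

Let $X\subseteq E$ be the set of elements whose weights may move, so that $d=0$ outside $X$. Put $\varrho(X,c^o)=\min_{e\in X}c^o(e)$, with $\min\emptyset=+\infty$. The maximum of $\varepsilon(c,F^o)$ over $B(d)$ is called

- the *accuracy function* $a(F^o,X,\delta)$, if $d(e)=\delta c^o(e)$ on $X$, where $0\le\delta<1$;
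- the *stability function* $s(F^o,X,\varrho)$, if $d(e)=\varrho$ on $X$, where $0\le\varrho<\varrho(X,c^o)$.

In both cases $c^o-d$ is nonnegative, and it is positive wherever $c^o$ is. Hence

$$w(c,F)\ \ge\ w(c^o-d,F)\ >\ 0\qquad\text{for all }c\in B(d),\ F\in\mathcal F. \tag{1}$$

These functions come from Libura (1999), which treats $X=E$. The main theorem of Libura (2000), his Theorem 1, evaluates them for every $X$. Its proof exchanges the maxima over weights and over solutions, maximizes a quotient over the box for each solution, and simplifies the result through a four-part decomposition of the numerator. Multicriteria versions were studied by Libura and Nikulin (2006). In robust optimization the same quantity is called the maximum relative regret (Averbakh, 2005). Becker et al. (2026) show that, over a polytope of scenarios with positive optimal values, it is attained at one of the generators.

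The formulae proved here are Libura's, and the ingredients of the proof are known. Our extremal vector agrees with his on the two solutions being compared, and such vectors are standard for interval regret problems (see Gilbert and Spanjaard, 2016). Clearing a denominator with the optimal ratio is the device of Dinkelbach (1967). Bounding the change in the gap between two solutions, and then attaining the bound, is the usual way to compute a stability radius (see Sotskov et al., 1995, and Friedlander, 2026, Lemma 2.2). Our contribution is to arrange these ingredients so that the separate fractional problems never arise. The detailed comparison is with Libura (2000); the proofs in Libura (1999), Averbakh (2005) and Libura and Nikulin (2006) were not available to us.

Section 2 proves the main theorem and deduces the formulae for the radii. Section 3 recovers the bounds based on $k$-best solutions. No proof relies on a cited result.

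## 2. The two functions and their radii

Let $S'\otimes S''$ denote the symmetric difference of $S'$ and $S''$.

**Theorem 1** (Libura, 2000, Theorem 1). *Let $c^o\ge0$, $m(c^o)>0$, let $F^o$ be optimal for $c^o$, and let $X\subseteq E$. If $0\le\delta<1$, then*

$$a(F^o,X,\delta)=\max_{F\in\mathcal F}\frac{w(c^o,F^o)-w(c^o,F)+\delta\, w(c^o,(F^o\otimes F)\cap X)}{w(c^o,F)-\delta\, w(c^o,F\cap X)}. \tag{2}$$

*If $0\le\varrho<\varrho(X,c^o)$, then*

$$s(F^o,X,\varrho)=\max_{F\in\mathcal F}\frac{w(c^o,F^o)-w(c^o,F)+\varrho\,|(F^o\otimes F)\cap X|}{w(c^o,F)-\varrho\,|F\cap X|}. \tag{3}$$

**Proof.** Each right-hand side is $\alpha=\max_{F\in\mathcal F}N(F)/D(F)$, where

$$N(F)=w(c^o,F^o)-w(c^o,F)+w(d,F^o\otimes F),\qquad D(F)=w(c^o-d,F).$$

Since $N(F^o)=0$, we have $\alpha\ge0$. For all $c\in B(d)$ and $F\in\mathcal F$,

$$w(c,F^o)-w(c,F)\ \le\ N(F)\ \le\ \alpha D(F)\ \le\ \alpha\, w(c,F). \tag{4}$$

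The first inequality holds because the elements common to $F^o$ and $F$ cancel, and every other weight moves by at most $d(e)$. The second is the definition of $\alpha$, and the third follows from (1) and $\alpha\ge0$. Taking $F$ optimal for $c$ gives $\varepsilon(c,F^o)\le\alpha$.

Now take $F$ attaining $\alpha$, and let $c=c^o-d$ on $F$ and $c=c^o+d$ elsewhere. All three inequalities in (4) become equalities. Thus $w(c,F^o)=(1+\alpha)\,w(c,F)\ge(1+\alpha)\,m(c)$, which says that $\varepsilon(c,F^o)\ge\alpha$. ■

The proof does not use the optimality of $F^o$, and it uses the form of $d$ only through (1). It therefore also gives the following statement, which includes the extension to arbitrary feasible solutions mentioned in Libura's conclusions.

**Corollary 1.** *If $d\ge0$ and $m(c^o-d)>0$, then for every $F^o\in\mathcal F$, optimal or not,*

$$\max_{c\in B(d)}\varepsilon(c,F^o)=\max_{F\in\mathcal F}\frac{N(F)}{D(F)}.$$

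We return to an optimal $F^o$. To keep the two cases together, write $d=tu$ with $0\le t<\tau$, where $u=0$ outside $X$ and the remaining data are as follows.

| Case | $t$ | $u(e)$ for $e\in X$ | $\tau$ | $w(u,S)$ | $f(t)$ |
|---|---|---|---|---|---|
| accuracy | $\delta$ | $c^o(e)$ | $1$ | $w(c^o,S\cap X)$ | $a(F^o,X,t)$ |
| stability | $\varrho$ | $1$ | $\varrho(X,c^o)$ | $\lvert S\cap X\rvert$ | $s(F^o,X,t)$ |

The *accuracy radius*, respectively the *stability radius*, is $r=\sup\{t\in[0,\tau):f(t)=0\}$, read as $0$ if $\tau=0$. For $\mathcal G\subseteq\mathcal F$ put

$$R(\mathcal G)=\min\left\{\tau,\ \min_{F\in\mathcal G:\ w(u,F^o\otimes F)>0}\frac{w(c^o,F)-w(c^o,F^o)}{w(u,F^o\otimes F)}\right\}.$$

**Theorem 2** (Libura, 2000, Theorem 2). *For an optimal $F^o$, in both cases, $r=R(\mathcal F)$.*

**Proof.** By Theorem 1, $f(t)=0$ exactly when $N(F)\le0$ for all $F\in\mathcal F$, that is, when

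$$t\,w(u,F^o\otimes F)\le w(c^o,F)-w(c^o,F^o)\qquad\text{for all }F\in\mathcal F.$$

The right-hand sides are nonnegative, so the constraints with $w(u,F^o\otimes F)=0$ always hold. Solving the others for $t$ gives the claim. ■

### Example

Avoiding the separate fractional problems also avoids a difficulty with signs. The proof in Libura (2000) asserts, after its equation (14), that the quotient $(w(c,F^o)-w(c,F))/w(c,F)$ is largest when the weights on $F\cap X$ are lowered and those on $(F^o\setminus F)\cap X$ are raised. For an individual $F$ this can fail. Take

$$F^o=\{e_1,e_2\},\quad F=\{e_1,e_3\},\quad \mathcal F=\{F^o,F\},\quad c^o=(2,1,2),\quad X=\{e_1\},\quad\delta=\tfrac12.$$

The quotient is $-1/(c(e_1)+2)$ with $1\le c(e_1)\le3$. Lowering $c(e_1)$ gives $N(F)/D(F)=-1/3$, while the maximum is $-1/5$.

Formula (2) is unaffected, but that argument needs a further step to discard the solutions with $N(F)<0$. The chain (4) holds whatever the sign of $N(F)$.

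## 3. Envelopes and bounds from $k$-best solutions

Let $\mathcal K\subseteq\mathcal F$ consist of $k\ge1$ solutions of smallest $c^o$-weight, with ties broken arbitrarily. Put

$$W=\max_{F\in\mathcal K}w(c^o,F),\qquad L=W-w(c^o,F^o),\qquad f_k(t)=\max_{F\in\mathcal K}\frac{N(F)}{D(F)}.$$

Call $q\ge0$ *admissible* if $q\ge w(u,F)$ for all $F\in\mathcal F\setminus\mathcal K$. In the accuracy case, also call every $q\ge W$ admissible. These are Libura's conditions $q\ge q^a_{min}$ and $q\ge q^s_{min}$; his further choice $q=w(c^o,X)$ in the accuracy case satisfies the first condition.

For admissible $q$, $0\le t<\tau$ and $F\in\mathcal F\setminus\mathcal K$ we have

$$D(F)\ge W-tq,\qquad N(F)+D(F)\le w(c^o,F^o)+t\,w(u,F^o). \tag{5}$$

The first inequality follows from $w(c^o,F)\ge W$. This is immediate if $q\ge w(u,F)$, and in the accuracy case with $q\ge W$ we use $D(F)\ge(1-t)\,w(c^o,F)\ge(1-t)W$. The second follows from $F^o\otimes F\subseteq F^o\cup F$.

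**Theorem 3** (Libura, 2000, Theorems 3 and 4). *If $0\le t<\tau$, $q$ is admissible and $tq<W$, then*

$$f_k(t)\le f(t)\le\max\left\{f_k(t),\ \frac{w(c^o,F^o)+t\,w(u,F^o)}{W-tq}-1\right\}.$$

**Proof.** In Theorem 1 the solutions in $\mathcal K$ contribute $f_k(t)$. For each remaining solution, apply (5) to $N/D=(N+D)/D-1$. ■

Libura assumes $q\le W$ in the accuracy case and $q<W/\varrho(X,c^o)$ in the stability case. Each assumption implies $tq<W$.

**Theorem 4** (Libura, 2000, Theorems 5 and 6). *If $q$ is admissible, then*

$$\min\left\{\frac{L}{w(u,F^o)+q},\ R(\mathcal K)\right\}\le r\le R(\mathcal K),$$

*where a quotient with zero denominator is read as $+\infty$.*

**Proof.** Theorem 2 gives $r=R(\mathcal F)\le R(\mathcal K)$. Let $t\ge0$ be smaller than the minimum on the left. Then $t<\tau$, and $N(F)\le0$ for $F\in\mathcal K$. For the other solutions, (5) gives $N(F)\le t\,(w(u,F^o)+q)-L\le0$. Hence $f(t)=0$ and $r\ge t$. ■

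## 4. Conclusions

Both formulae of Libura's main theorem follow, under his original hypotheses, from the chain (4) and its equality case. The original proof is already elementary, and the gain lies in the steps removed: the exchange of maxima, the fractional problem for each solution with its dependence on signs, the decomposition of the numerator, and the need to repeat the argument for the stability function. The same quantities $N$ and $D$ yield his five other theorems.
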